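\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\X{\mathcal{X}}
\def\Q{\mathcal{Q}}
\def\A{\mathbf{A}}
\def\real{\mathbb{R}}
\def\Erw{\mathbb{E}}
\def\T{\mathrm{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inn}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Resource Sustainability Guarantee for Priced Online Learning Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tampubolon and Boche bounded the cumulative overload of resources shared by competing online learners who respond to congestion prices. We give a short proof of their bound, which compares what the resources collect with what the agents can be made to pay. It needs no primal-dual variational inequality and no auxiliary energy function. The step-size condition printed in their theorem differs by a factor of four from the one their proof uses. We obtain the bound, with its original constants, under the latter condition for all learning rates, and under the printed condition for all non-increasing learning rates. An example shows that the printed condition is insufficient for arbitrary learning rates.
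\end{abstract}

\section{Introduction}

\textbf{Online Mirror Descent - Learning in a Game:}
An agent running online mirror descent, or dual averaging, adds up the payoff gradients she has observed and plays a regularized best response to their sum \cite{Nesterov,Shalev}. Populations of such agents with noisy feedback are analyzed in \cite{MZ}.

\textbf{Resource Constraints:}
Nothing in this rule protects a shared resource from overload. Tampubolon and Boche \cite{TB} therefore let each resource post a price, which rises with its congestion and slowly forgets the past. Their main result \cite[Theorem 1]{TB} is a finite-time bound on the second moment of the cumulative overload.

\textbf{Problem Description:}
The proof in \cite{TB} lifts the game to a monotone variational inequality in actions and prices. It follows a Fenchel coupling and the distance of the prices to an equilibrium multiplier. It then adds a second price energy, centred at a free multiplier, to cancel a remaining cross term, and optimizes over that multiplier. We look for a direct argument.

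\textbf{Our Contribution:}
We estimate a single number, the total payment for use in excess of capacity, from both sides. The price update makes it at least quadratic in the overload. The agents' regret bound makes it at most linear in the overload. Comparing the two gives the theorem, without the lifting, the Fenchel coupling, the second energy or the optimization. The proof is Appendix~\ref{app:proof}.

One constant in the hypothesis of \cite[Theorem 1]{TB} has to be corrected: as printed, the statement is false for oscillating learning rates (Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} contains the statement that the argument of \cite{TB} supports, for all learning rates. It also contains the printed statement for non-increasing learning rates, which that argument does not reach. The proof of the theorem does not use the counterexample.

\textbf{Relation to prior works:}
The mechanism and the form of the bound are due to \cite{TB}, whose analysis builds on \cite{MZ,Mahdavi}. We know of no other proof of that theorem. The later work \cite{TBcoord} bounds the overload for a variant with convex constraints and unit price sensitivity.

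Our tools are familiar. Reading the violation off the dual variable and estimating the drift of its square is the virtual queue method \cite{NeelyYu}. The closest instance is \cite[Lemmas 1 and 3]{TBrobust}, where both steps are applied to the damped price update for one learner with constant parameters. Closing a quadratic inequality with a Lagrange multiplier is also an idea from the queue literature \cite{Neely,YuNeely}, and our regret estimate is the usual one for dual averaging \cite{Nesterov,Shalev}. We join these tools by a weighted Cauchy--Schwarz inequality, which spends part of the damping on the overload and produces the constants of \cite{TB}. A summation by parts handles the printed condition.

\section{Model Description and Preliminaries}

\textbf{Basic notations:}
Inequalities between vectors and the positive part $[\cdot]_+$ are taken entrywise, and $\norm{\cdot}_*$ is the dual norm of $\norm{\cdot}$. Given a horizon $t$, a sum without limits runs over $\tau=0,\dots,t-1$.

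\subsection{Continuous Game with Coupled Resource Constraints}
Agent $i\in\{1,\dots,N\}$ has a non-empty compact convex action set $\X_i\subset(\real^{D_i},\norm{\cdot}_i)$ and a continuously differentiable utility $u_i$ on $\X:=\prod_i\X_i$. We use the norm $\norm{x}^2:=\sum_i\norm{x^{(i)}}_i^2$ and write $v:=(\nabla_{x^{(i)}}u_i)_i$. The overload of the $R$ resources is $\phi(x):=\A x-b$, and $\Q:=\{x\in\X:\phi(x)\le0\}$.

\begin{assum}\label{ass}
Some $x\in\operatorname{relint}(\X)$ has $\phi(x)<0$ (Slater's condition), and $\inn{v(x)-v(x')}{x-x'}\le0$ for all $x,x'\in\X$ (monotonicity).
\end{assum}

Both are hypotheses of \cite{TB}. Monotonicity enters there in Section 2.3 and in the proof of the theorem.

\subsection{Agents' Behaviour}
Agent $i$ has a continuous $K_i$-strongly convex regularizer $\psi_i$ on $\X_i$. Thus $\psi(x):=\sum_i\psi_i(x^{(i)})$ is $K$-strongly convex with $K:=\min_iK_i$. The agents' mirror maps together form
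\[
\Phi(y):=\operatorname*{arg\,max}_{x\in\X}\{\inn{y}{x}-\psi(x)\}.
\]
After playing $X_\tau$, the agents observe $\hat v_\tau=v(X_\tau)+\xi_{\tau+1}$. The noise is integrable, adapted to a filtration $(\mathcal F_\tau)$, and satisfies $\Erw[\xi_{\tau+1}\mid\mathcal F_\tau]=0$.

\subsection{Equilibrium and Variational Inequality}
We use two textbook facts, on which \cite{TB} relies as well.
\begin{itemize}
\item For a continuous field $v$ on a non-empty compact convex set $\Q$, there is $x_*\in\Q$ with $\inn{v(x_*)}{x-x_*}\le0$ for all $x\in\Q$ \cite[Corollary 2.2.5]{FP}.
\item Under Slater's condition, if an affine function $f$ is non-positive on $\Q$, there is $\lambda_*\ge0$ with $f(x)\le\inn{\lambda_*}{\phi(x)}$ for all $x\in\X$ \cite[Theorem 28.2]{Rock}.
\end{itemize}
With monotonicity, they give $x_*\in\Q$ and $\lambda_*\ge0$, depending only on $(\X,v,\phi)$, such that
\begin{equation}\label{eq:eq}
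\inn{v(x)}{x-x_*}\le\inn{v(x_*)}{x-x_*}\le\inn{\lambda_*}{\phi(x)}\qquad\text{for all }x\in\X.
\end{equation}

\section{Price Mechanism}
Theorem 1 of \cite{TB} takes price sensitivity $2$ and a common learning rate $\gamma_\tau>0$ for agents and resources. Starting from $Y_0=0$ and $\Lambda_0=0$, the mechanism is
\begin{equation}\label{eq:alg}
X_\tau=\Phi(Y_\tau),\qquad
Y_{\tau+1}=Y_\tau+\gamma_\tau(\hat v_\tau-2\A^\T\Lambda_\tau),\qquad
\Lambda_{\tau+1}=[(1-\eta_\tau)\Lambda_\tau+\gamma_\tau\phi(X_\tau)]_+ .
\end{equation}
The learning rates and the price progressivities $\eta_\tau\ge0$ are deterministic. The price is a cost and enters with a minus sign, as in the proofs of \cite{TB}. The plus sign in the score update displayed there is a misprint.

\section{Non-asymptotic Guarantee of the Price Mechanism}
As in \cite{TB}, let $C_1,C_2,C_3$ satisfy
\[
\norm{\A^\T\lambda}_*\le C_1\norm{\lambda}_2,\qquad\norm{v(x)}_*\le C_2,\qquad\norm{\phi(x)}_2\le C_3\qquad(x\in\X,\ \lambda\ge0),
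\]
and put
\[
V_t:=\Big\|\Big[\sum\gamma_\tau\phi(X_\tau)\Big]_+\Big\|_2,\quad
\overline\eta_t:=1+\sum\eta_\tau,\quad
\Delta\psi:=\max_\X\psi-\min_\X\psi,\quad
\tilde C_1:=\frac{2C_2^2}{K}+4C_3^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and let $t\in\mathbb N$. Take $\kappa=2$, or take $\kappa=1$ if $\gamma_0\ge\dots\ge\gamma_{t-1}$. Suppose that
\begin{equation}\label{eq:cond}
\kappa^2\gamma_\tau^2C_1^2/K\le\eta_\tau-2\eta_\tau^2\qquad(0\le\tau<t).
\end{equation}
Then
\begin{equation}\label{eq:main}
\Erw[V_t^2]\le2\overline\eta_t\Big(\Delta\psi+\tilde C_1\sum\gamma_\tau^2+\frac2K\sum\gamma_\tau^2\,\Erw\norm{\xi_{\tau+1}}_*^2\Big)+\overline\eta_t^2\norm{\lambda_*}_2^2 .
\end{equation}
In particular, the bound of \cite[Theorem 1]{TB},
\begin{equation}\label{eq:TB}
\Erw[V_t^2]\le2\overline\eta_t\Big(\Delta\psi+\tilde C_1\sum\gamma_\tau^2\Big)+\overline\eta_t^2\Big(\tilde C_2^2+\frac4K\sum\gamma_\tau^2\,\Erw\norm{\xi_{\tau+1}}_*^2\Big),
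\end{equation}
holds for every $\tilde C_2\ge\norm{\lambda_*}_2$. This threshold does not depend on the horizon, the parameters, the mirror maps or the noise.
\end{theorem}

The proof is given in Appendix~\ref{app:proof}.

\medskip
\textbf{On the Trackability Condition:}
The condition printed in \cite[Theorem 1]{TB} is equivalent to
\begin{equation}\label{eq:TC}
\gamma_\tau^2C_1^2/K\le\eta_\tau-4\eta_\tau^2.\tag{TC}
\end{equation}
The proof there discards a term with coefficient $4\eta_\tau^2-\eta_\tau+\beta_\tau^2\gamma_\tau^2C_1^2/K$, where $\beta_\tau=2$. It therefore uses
\begin{equation}\label{eq:TC2}
4\gamma_\tau^2C_1^2/K\le\eta_\tau-4\eta_\tau^2.\tag{TC$'$}
\end{equation}
Condition \eqref{eq:TC2} implies \eqref{eq:cond} with $\kappa=2$, and \eqref{eq:TC} implies \eqref{eq:cond} with $\kappa=1$. So Theorem~\ref{thm:main} gives \eqref{eq:TB} under \eqref{eq:TC2} for all learning rates, and under \eqref{eq:TC} for non-increasing ones. In the remaining case the bound can fail, as we show in Appendix~\ref{app:counter}.

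\begin{proposition}\label{prop:counter}
There is a noiseless game satisfying Assumption~\ref{ass}, with fixed $C_1,C_2,C_3$, that has the following property. For every $\tilde C_2$, the bound \eqref{eq:TB} fails for some regularizer, some horizon, and some $\gamma_\tau,\eta_\tau\in(0,1)$ satisfying \eqref{eq:TC}.
\end{proposition}

\begin{remark}
The price sensitivity $2$ is only a normalization. For a constant sensitivity $\beta>0$, multiplying $\A$, $b$ and $\Lambda_\tau$ by $\sqrt{\beta/2}$ turns the mechanism into \eqref{eq:alg}.
\end{remark}

For the following consequences, assume \eqref{eq:cond} and $\Erw\norm{\xi_\tau}_*^2\le\sigma_*^2$.

\medskip
\textbf{Constant Learning Rate:}
For a horizon $T$, let $\gamma=\Theta(T^{-1/2})$ and $\eta=\Theta(T^{-1})$. Then $\overline\eta_T$ and $T\gamma^2$ are bounded. The time-averaged overload $\Erw[V_T]/(\gamma T)$ is thus $\mathcal O((1+\sigma_*)/\sqrt T)$, as in \cite{TB}.

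\medskip
\textbf{Variable Parameters:}
Let $\gamma_\tau=\Theta(\tau^{-1/2})$ and $\eta_\tau=\Theta(\tau^{-1})$. The $\gamma$-weighted average of the actions has expected overload $\Erw[V_t]/\sum\gamma_\tau=\mathcal O((1+\sigma_*)\ln(t)/\sqrt t)$ by \eqref{eq:main}. The extra factor $\sqrt{\ln t}$ stated in \cite{TB} for noisy feedback comes only from using the weaker form \eqref{eq:TB}.

\section{Concluding Remarks}
The guarantee holds because prices make the cost of overload quadratic, while a monotone game makes its benefit at most linear. Monotonicity and Slater's condition enter only through \eqref{eq:eq}. The argument is pathwise until its last line, so any tail bound for its two noise terms gives a tail bound for the overload.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
Write $\phi_\tau:=\phi(X_\tau)$, and let $P:=2\sum\gamma_\tau\inn{\Lambda_\tau}{\phi_\tau}$ be the payment.

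\medskip
\textbf{What the resources collect:}
Since $[z]_+\ge z$, the price update telescopes to $\sum\gamma_\tau\phi_\tau\le\Lambda_t+\sum\eta_\tau\Lambda_\tau$. The right side is non-negative and its weights add up to $\overline\eta_t$. Hence, by Cauchy--Schwarz,
\[
V_t^2/\overline\eta_t\le\norm{\Lambda_t}_2^2+\sum\eta_\tau\norm{\Lambda_\tau}_2^2 .
\]
Squaring $\norm{\Lambda_{\tau+1}}_2\le\norm{\Lambda_\tau+(\gamma_\tau\phi_\tau-\eta_\tau\Lambda_\tau)}_2$ gives
\[
\norm{\Lambda_{\tau+1}}_2^2-\norm{\Lambda_\tau}_2^2\le2\gamma_\tau\inn{\Lambda_\tau}{\phi_\tau}-2(\eta_\tau-\eta_\tau^2)\norm{\Lambda_\tau}_2^2+2C_3^2\gamma_\tau^2 .
\]
Summing this and inserting it above, we get
\begin{equation}\label{eq:lower}
V_t^2/\overline\eta_t\le P-\sum(\eta_\tau-2\eta_\tau^2)\norm{\Lambda_\tau}_2^2+2C_3^2\sum\gamma_\tau^2 .
\end{equation}

\textbf{What the agents pay:}
Let $g_\tau:=\hat v_\tau-2\A^\T\Lambda_\tau$. The function $x\mapsto\inn{Y_\tau}{x-x_*}-\psi(x)$ is $K$-strongly concave and attains its maximum $m_\tau$ over $\X$ at $X_\tau$. Its value at $X_{\tau+1}$ is therefore at most $m_\tau-\frac K2\norm{X_{\tau+1}-X_\tau}^2$, so
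\[
m_{\tau+1}-m_\tau\le\gamma_\tau\inn{g_\tau}{X_\tau-x_*}+E_\tau,\qquad
E_\tau:=\gamma_\tau\inn{g_\tau}{X_{\tau+1}-X_\tau}-\tfrac K2\norm{X_{\tau+1}-X_\tau}^2 .
\]
By \eqref{eq:eq} and $\inn{\Lambda_\tau}{\phi(x_*)}\le0$,
\[
\inn{g_\tau}{X_\tau-x_*}\le\inn{\lambda_*-2\Lambda_\tau}{\phi_\tau}+\inn{\xi_{\tau+1}}{X_\tau-x_*}.
\]
Sum over $\tau$, using $m_0=-\min\psi$, $m_t\ge-\psi(x_*)$ and $\lambda_*\ge0$. With $M:=\sum\gamma_\tau\inn{\xi_{\tau+1}}{X_\tau-x_*}$, this gives
\begin{equation}\label{eq:upper}
P\le\Delta\psi+\norm{\lambda_*}_2V_t+M+\sum E_\tau .
\end{equation}

\textbf{The error terms:}
Split $g_\tau=(\hat v_\tau-\kappa\A^\T\Lambda_\tau)-(2-\kappa)\A^\T\Lambda_\tau$. To the first part apply $\inn{y}{d}-\frac K2\norm{d}^2\le\frac1{2K}\norm{y}_*^2$ and $(a+b+c)^2\le4a^2+4b^2+2c^2$. Then
\begin{equation}\label{eq:err}
\sum E_\tau\le\sum\frac{\gamma_\tau^2}{K}\Big(2C_2^2+2\norm{\xi_{\tau+1}}_*^2+\kappa^2C_1^2\norm{\Lambda_\tau}_2^2\Big)+(2-\kappa)\sum\gamma_\tau\inn{\Lambda_\tau}{\phi_\tau-\phi_{\tau+1}} .
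\end{equation}
For $\kappa=2$ the last term vanishes.

For $\kappa=1$ it is at most $2C_3^2\sum\gamma_\tau^2$. Indeed, \eqref{eq:cond} gives $\eta_s\le1/2$, and $[\cdot]_+$ is non-expansive, so $e_s:=\Lambda_{s+1}-(1-\eta_s)\Lambda_s$ has $\norm{e_s}_2\le\gamma_sC_3$. We have $\gamma_\tau\Lambda_\tau=\sum_{s<\tau}a_{s,\tau}e_s$, where $a_{s,\tau}:=\gamma_\tau\prod_{s<j<\tau}(1-\eta_j)$ lies in $[0,\gamma_s]$ and is non-increasing in $\tau$. The partial sums of $\inn{e_s}{\phi_\tau-\phi_{\tau+1}}$ over $\tau$ telescope and are at most $2\gamma_sC_3^2$. Summation by parts thus gives $\sum_{s<\tau<t}a_{s,\tau}\inn{e_s}{\phi_\tau-\phi_{\tau+1}}\le2C_3^2\gamma_s^2$, and we sum over $s$.

\medskip
\textbf{Comparison:}
Add \eqref{eq:lower}, \eqref{eq:upper} and \eqref{eq:err}. By \eqref{eq:cond}, each $\norm{\Lambda_\tau}_2^2$ has a non-positive coefficient on the right, so
\[
V_t^2/\overline\eta_t\le\norm{\lambda_*}_2V_t+\Delta\psi+\tilde C_1\sum\gamma_\tau^2+\frac2K\sum\gamma_\tau^2\norm{\xi_{\tau+1}}_*^2+M .
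\]
Multiply by $2\overline\eta_t$ and use $2\overline\eta_t\norm{\lambda_*}_2V_t\le V_t^2+\overline\eta_t^2\norm{\lambda_*}_2^2$. Since $X_\tau$ is bounded and $\mathcal F_\tau$-measurable, $\Erw[M]=0$. Taking expectations gives \eqref{eq:main}, and \eqref{eq:TB} follows from $\overline\eta_t\ge1$.\qed

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
We let two prices oscillate under very small steps, and amplify the oscillation by occasional larger steps that still satisfy \eqref{eq:TC}.

\medskip
\textbf{The game:}
Take one agent with $\X=[-1,1]^2$, the $\ell_1$-norm, and
\[
u(x)=x_2,\qquad\phi(x)=(x_2/2+x_1,\ x_2/2-x_1).
\]
The field $v=(0,1)$ is monotone and $(0,-1/2)$ is a Slater point. Since $\A^\T(p,q)=(p-q,(p+q)/2)$, we may take $C_1=C_2=1$ and $C_3=2$. For $B\ge1$, chosen below, let
\[
\psi(x)=(x_1-1)^2/2+B(|x_2|+x_2^2/2).
\]
As $\norm{d}_1^2\le(1+1/B)(d_1^2+Bd_2^2)$, this is $K$-strongly convex with $1/K=1+1/B$. Hence $\tilde C_1\le20$, and \eqref{eq:TC} implies $\sum\gamma_\tau^2\le\overline\eta_t$.

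Write $Y=(y-1,w)$ and $\Lambda=(p,q)$. Let $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise. While $|w|\le B$, the action is $(H'(y),0)$ and a step of \eqref{eq:alg} is
\begin{equation}\label{eq:step}
\begin{aligned}
y^+&=y-2\gamma(p-q),& p^+&=[(1-\eta)p+\gamma H'(y)]_+,\\
w^+&=w+\gamma(1-p-q),\qquad& q^+&=[(1-\eta)q-\gamma H'(y)]_+ .
\end{aligned}
\end{equation}
Initially $y=1$ and $p=q=w=0$.

\medskip
\textbf{Three moves:}
We first build an idealized path. It consists of finitely many steps \eqref{eq:step}, with $\gamma=0$ allowed, and arcs in $\{p,q\ge0\}$ of the flow
\[
\dot y=-2(p-q),\qquad\dot p=H'(y),\qquad\dot w=1-p-q .
\]
An arc is either \emph{free}, with $\dot q=-H'(y)$, or \emph{clipped}, with $q=0$ and $y\ge0$. Both kinds conserve $W:=H(y)+p^2+q^2$, and free arcs also conserve $p+q$. Call $(y,p,q)=(0,\ell,0)$ \emph{level} $\ell$. A clipped arc leads from the initial state to level $\ell_0:=1/\sqrt2$. Fix $L\ge2$ and put $\varepsilon:=1/(16L^2)$.

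\emph{Wait.} The free arc from level $\ell$ runs around the closed curve $2H(y)+(p-q)^2=\ell^2$, $p+q=\ell$. On this curve $p,q\ge0$ and there is no rest point, so the arc returns to level $\ell$. At level $\ell_0<1$, one lap increases $w$ by a fixed positive amount.

\emph{Lower.} A step with $\gamma=0$ and $\eta\in(0,1/8]$ leads from level $\ell$ to level $(1-\eta)\ell$. Finitely many such steps reach any lower positive level.

\emph{Raise.} From level $\ell\in[\ell_0,L]$, follow the closed curve to the point with $y=1/2$ and $p>q$. There $pq=1/16$, $q\ge1/(16L)$ and $p-q\ge1/2$. Take one step with $\gamma=h$ and $\eta=\eta_h:=(1+\varepsilon)h^2$. For small $h$ nothing is clipped, and $W$ increases by
\[
h^2\Big(2(p-q)^2-2(1+\varepsilon)(p^2+q^2)+\tfrac12\Big)+\mathcal O(h^3)
=h^2\Big(\tfrac14-2\varepsilon(p^2+q^2)\Big)+\mathcal O(h^3)\ge\frac{h^2}{8}+\mathcal O(h^3),
\]
uniformly in $\ell$. Fix $h=h(L)$ so small that the increase is at least $h^2/16$, that $y>0$ and $p>q>0$ after the step, and that $h^2<\eta_h-4\eta_h^2$. Now follow a free arc until $q=0$, and then a clipped arc until $y=0$. While $y>0$, the difference $p-q$ grows, so $y$ reaches $0$ in finite time. Also, $q$ does vanish first, since otherwise we would have $W\le(p+q)^2\le\ell^2$ at $y=0$. We arrive at a level of at least $(\ell^2+h^2/16)^{1/2}$.

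\medskip
\textbf{The path:}
An \emph{excursion} starts at level $\ell_0$, raises until the level exceeds $L$, and lowers to $L$. It then performs $k$ identical blocks, each of which raises once and lowers back to $L$. Finally it lowers to $\ell_0$. Within a block, $p+q>1$ throughout and every step is taken at $p\ge L/2$. We can therefore fix $k$ so large that an excursion decreases $w$ overall and its steps satisfy
\[
\sum_{\text{steps}}\eta\,p\ge\frac L3\,\theta,\qquad\text{where }\theta:=\sum_{\text{steps}}\eta>0 .
\]
After the initial arc, perform $n$ such excursions. After each, wait at level $\ell_0$ for the least number of laps that makes $w\ge0$. Then $|w|\le B-1$ along the whole path, for some $B$ independent of $n$. Enlarge $B$ so that $(1+1/B)h^2\le\eta_h-4\eta_h^2$, which is \eqref{eq:TC} for the raising steps. The price $p$ is never clipped, so over the whole path
\begin{equation}\label{eq:viol}
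\int_{\text{arcs}}H'(y)+\sum_{\text{steps}}\gamma H'(y)=p_{\text{final}}+\sum_{\text{steps}}\eta\,p\ge\frac{n\theta L}{3}.
\end{equation}

\textbf{Discretization:}
Fix $n$. Replace each arc, of duration $T$ say, by $j$ steps with $\gamma=T/j$ and $\eta=4\gamma^2$. In the lowering steps, replace $\gamma=0$ by $1/j$. For large $j$, all parameters lie in $(0,1)$ and satisfy \eqref{eq:TC}. For the steps replacing an arc, the map \eqref{eq:step} is $(1+\mathcal O(1/j))$-Lipschitz and follows the arc with error $\mathcal O(j^{-2})$ per step. The finitely many other steps are continuous in the state and in $\gamma$. Hence the iterates converge uniformly to the idealized path as $j\to\infty$. In particular $|w|\le B$ for large $j$, so they form a run of \eqref{eq:alg}.

In this limit $\overline\eta_t\to1+n\theta$, and the first entry of $\sum\gamma_\tau\phi(X_\tau)$ tends to the left side of \eqref{eq:viol}. If \eqref{eq:TB} held for all these runs, we would have
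\[
(n\theta L/3)^2\le2(1+n\theta)\Delta\psi+(1+n\theta)^2(40+\tilde C_2^2).
\]
Neither $\theta$ nor $\Delta\psi$ depends on $n$. Letting $n\to\infty$ gives $L^2/9\le40+\tilde C_2^2$, which is false for large $L$.\qed

\end{document}
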